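\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{natbib}

\newcommand{\sign}{{\rm sign}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\w}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Five observations are needed for a rank measure of quasi-independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For complete bivariate data, the ranks of four observations characterize independence, for instance through the sign covariance of Bergsma and Dassios. Kendall's tau carries over to left-truncated data by restriction to comparable pairs. We ask whether the sign covariance carries over, by this device or by any other, and show that it does not. Up to a constant factor, the squared numerator of the conditional Kendall's tau is the only nonnegative rank measure of degree at most four that vanishes under quasi-independence, with or without right censoring. Moreover, each law in an open dense subset of the null hypothesis has the same four-observation rank distribution as some law that is not quasi-independent. Degree five is enough: we give a rank measure of that degree and a consistent test, and censoring may depend on the truncation time.

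\medskip
\noindent{\bf Keywords:} Conditional Kendall's tau; Left truncation; Quasi-independence; Right censoring; Sign covariance; $U$-statistic.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a cohort with delayed entry, a subject is seen only if the failure time exceeds the entry time. Risk-set methods for such data rely on quasi-independence, that is, on a factorization of the joint density of the two times over the region that can be observed. \citet{Tsai1990} tested this hypothesis with Kendall's tau computed from comparable pairs, whose periods under observation overlap. \citet{Choi2019} asked which measures of association for complete data have a counterpart under truncation, and how that counterpart is obtained. They showed that restriction to comparable pairs works for every product of two skew-symmetric functions.

Each of the resulting measures is zero for some dependent laws. For complete data this defect has a well-known remedy. The sign covariance $\tau^*$ of \citet{Yanagimoto1970} and \citet{Bergsma2014} replaces pairs by quadruples, is nonnegative, and vanishes only under independence. It is natural to expect that $\tau^*$, computed from comparable quadruples, would do the same for quasi-independence. To our knowledge this case of the question of \citet{Choi2019} has not been considered.

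We show that this statistic fails and that no other rank statistic of four subjects can replace it. First, we determine all nonnegative rank measures of degree four that vanish under quasi-independence. Only the square of Tsai's measure remains, and the same is true under right censoring. Second, we show that even the full distribution of the ranks of four subjects does not characterize quasi-independence. Thus the theorem that four-point patterns characterize independence \citep{Yanagimoto1970,Kral2013} has no analogue under truncation. Third, we construct a consistent rank measure of degree five, so that five is exactly the least degree.

Section \ref{sec:existing} fixes notation and recalls earlier methods. Section \ref{sec:four} contains the results on degree four, and Section \ref{sec:five} the measure of degree five with its test. Section \ref{sec:conclusion} discusses limitations. All proofs are in the Appendix.

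\section{Existing methods}\label{sec:existing}

Write $L$, $X$ and $C$ for the truncation, failure and censoring times of a sampled subject. We observe independent copies of $(L,T,\delta)$, where $T=\min(X,C)$ and $\delta=I(X\le C)$. An increasing change of the time scale does not affect ranks, so we take $(L,X)$ to have a density $f$ on $\Delta=\{(l,x):0<l<x<1\}$. The null hypothesis is
\[
H_0:\quad f(l,x)=a(l)b(x)\ \text{ almost everywhere on }\Delta,\ \text{ for some }a,b\ge0 .
\]
We then write $f=a\otimes b$. When censoring is present we suppose that $(L,T,\delta)$ has a density, and we make the two standard assumptions.

\begin{assumption}\label{A1} Given $L$, the times $X$ and $C$ are independent.\end{assumption}
\begin{assumption}\label{A2} $\pr(L<C)=1$.\end{assumption}

The \emph{pattern} of $k$ subjects records the order of their $2k$ observed times, which times belong to the same subject, and the censoring indicators. A \emph{rank measure of degree $k$} is an expectation $\theta=E\phi$, where the kernel $\phi$ is a function of the pattern of $k$ independent subjects. These are the quantities estimated by rank $U$-statistics. The kernel may compare entry times with failure times, and it need not vanish on subjects who are not comparable. A measure of degree $k$ is also one of degree $k+1$.

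\subsection{Measures based on comparable pairs}

Let $\Omega_{12}=\{\max(L_1,L_2)<\min(X_1,X_2)\}$. Under censoring, let $\Lambda_{12}$ be the event that $\max(L_1,L_2)<\min(T_1,T_2)$ and the earlier of $T_1,T_2$ is a failure. The numerators of the conditional Kendall's tau are
\[
\tau=E\{\sign(L_1-L_2)\,\sign(X_1-X_2)I(\Omega_{12})\},\quad
\kappa=E\{\sign(L_1-L_2)\,\sign(T_1-T_2)I(\Lambda_{12})\}.
\]
Both vanish under $H_0$ \citep{Tsai1990,Martin2005}. Hence $\tau^2$ and $\kappa^2$ are nonnegative rank measures of degree four that vanish under $H_0$. \citet{Choi2019} replace the two signs by skew-symmetric functions $g(L_1,L_2)$ and $h(T_1,T_2)$. A related class of weighted log-rank tests is due to \citet{Emura2010}.

\subsection{Consistent rank measures for complete data}

\citet{Hoeffding1948} gave a rank measure of degree five that characterizes independence for laws with a continuous density. \citet{Yanagimoto1970} showed that degree four suffices and degree three does not. The kernel of $\tau^*$ equals $2/3$ if the two observations with the smallest first coordinates have either the two smallest or the two largest second coordinates, and $-1/3$ otherwise. That $\tau^*$ characterizes independence is now known for all bivariate laws \citep{Grunewald2026,Bergsma2026}. Further consistent measures of degree four were found by \citet{Chan2020} and \citet{Crudele2024}, and tests of this kind are compared by \citet{Baringhaus2026}. None of these works allows truncation.

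\subsection{Omnibus tests under truncation}

\citet{Chiou2018} scan two-sample comparisons over cut points, and \citet{Tenzer2022} adapt Hoeffding's statistic by estimating expected cell counts under the null. Neither statistic is a $U$-statistic of fixed degree. The kernel criterion of \citet{Fernandez2020} is nonnegative, characterizes quasi-independence and has degree four, but it depends on the time scale through a reproducing kernel. So degree four is attainable without rank invariance, and also without truncation. We study what happens when both are present.

\section{Rank measures of degree four}\label{sec:four}

\subsection{Left-truncated data without right-censoring}

\begin{theorem}\label{thm1}
Let $\theta$ be a rank measure of degree at most four that vanishes under $H_0$. Suppose that $\theta\ge0$ for all densities in some total variation neighbourhood of some quasi-independent density. Then $\theta=\lambda\tau^2$ for a constant $\lambda\ge0$.
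\end{theorem}

Any other such measure therefore takes negative values arbitrarily close to every null law. This includes null laws with $L<t<X$ for a fixed $t$, for which there is no truncation at all. At an alternative with $\theta<0$, a test that rejects when the $U$-statistic exceeds a critical value tending to zero has power tending to zero.

The proof starts from the first and second variations of $\theta$ at a null law, a method used for permutations by \citet{Chan2020} and \citet{Crudele2024}. The main observation is that the second variation is a positive semidefinite kernel and so cannot jump at ties. Under truncation this also applies to a tie between an entry time and a failure time. The resulting equations link comparable quadruples to quadruples that are not comparable, and they leave almost no freedom.

Theorem \ref{thm1} does not rule out a characterization of $H_0$ by several measures together, or by a nonlinear function of them. The next theorem does.

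\begin{theorem}\label{thm2}
Give the set of quasi-independent densities the total variation distance. It has an open dense subset with the following property. For each $f_0$ in this subset there is a density $f_1$ such that
\begin{enumerate}
\item[(i)] $f_1$ is a polynomial, strictly positive on the closure of $\Delta$, and is not quasi-independent;
\item[(ii)] the pattern of four independent subjects has the same distribution under $f_1$ as under $f_0$.
\end{enumerate}
\end{theorem}

In particular, every rank measure of degree at most four that vanishes under $H_0$ vanishes at $f_1$. The subset cannot be the whole null hypothesis. If $f_0$ has no truncation, then (ii) forces $f_1$ to have none, and $\tau^*=0$ then forces independence. The four-point characterization for complete data is in this sense exceptional.

To prove Theorem \ref{thm2} we place cohorts one after another in time, so that their departures from $H_0$ cancel. Theorem \ref{thm1} guarantees that departures in every direction are available. Direct sums and shuffle identities have been used in a similar way to find the dimension of the set of permutation pattern densities \citep{Glebov2017,Garbe2023}.

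\subsection{Left-truncated right-censored data}

Absence of censoring is a special case, so Theorem \ref{thm2} applies here too. The classification also persists, although kernels may now use the censoring indicators. Since Assumption \ref{A1} cannot be refuted from the data \citep{Tsiatis1975}, we require nonnegativity for all laws of the observations.

\begin{theorem}\label{thm3}
Let $\theta$ be a rank measure of degree at most four for $(L,T,\delta)$. Suppose that $\theta\ge0$ for every law with a density, and that $\theta=0$ whenever $H_0$ and Assumptions \ref{A1} and \ref{A2} hold. Then $\theta=\lambda\kappa^2$ for a constant $\lambda\ge0$.
\end{theorem}

\subsection{The conditional sign covariance}

\begin{example}\label{ex1}
Consider the mean of the kernel of $\tau^*$ given $\max_{i\le4}L_i<\min_{i\le4}X_i$. It is zero under $H_0$, because the $24$ pairings of entry and failure times are then equally likely. Now let $U$ be uniform on $(0,1/4)$. Take $(L,X)=(U,U+2/3)$ with probability $p$, and $(L,X)=(U+1/3,U+1/3+\epsilon)$ otherwise. As $\epsilon\to0$, two short-lived subjects are comparable with vanishing probability. Four long-lived subjects score $2/3$. Three long-lived subjects and a short-lived one score $-1/3$. The conditional mean therefore tends to
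\[
\frac{(2/3)p^4-(4/3)p^3(1-p)}{p^4+4p^3(1-p)}=\frac{6p-4}{12-9p}.
\]
This is negative for $p<2/3$. As $p\to0$ it approaches $-1/3$, the smallest value of the kernel. Adding a little noise gives the same behaviour for laws with a density.
\end{example}

\section{A consistent rank measure of degree five}\label{sec:five}

Following the construction of \citet{Hoeffding1948}, we let a fifth subject choose the cut points of a statistic of degree two. Put
\[
\psi_{ij}(l,t)=\delta_i\,I(T_i\le t)\,I(L_j<T_i\le T_j)\{I(L_i\le l)-I(L_j\le l)\},\qquad \Psi=E\psi_{12}.
\]
The sum $\psi_{12}+\psi_{21}$ belongs to the class of \citet{Choi2019}, with $g(l_1,l_2)=I(l_1\le l)-I(l_2\le l)$ and $h(t_1,t_2)=\sign(t_2-t_1)I\{\min(t_1,t_2)\le t\}$. It compares early with late entrants up to time $t$. Define
\[
D=E\{\delta\,\Psi(L,T)^2\}=E\{\delta_5\,\psi_{12}(L_5,T_5)\,\psi_{34}(L_5,T_5)\},
\]
a nonnegative rank measure of degree five. With $\widehat\Psi=n^{-2}\sum_{i,j}\psi_{ij}$ and $\widehat\zeta_i=n^{-1}\sum_j(\psi_{ij}+\psi_{ji})$, let
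\[
\widehat D=\frac1n\sum_{k=1}^n\delta_k\widehat\Psi(L_k,T_k)^2,\qquad
\widehat D^*=\frac1n\sum_{k=1}^n\delta_k\Big\{\frac1n\sum_{i=1}^ne_i\widehat\zeta_i(L_k,T_k)\Big\}^2 .
\]
Here the $e_i$ are independent standard normal multipliers, in the spirit of the wild bootstrap of \citet{Fernandez2020}. Cumulative sums give $\widehat D$ in $O(n^2)$ operations. To detect every alternative, we need censoring to hide no part of $\Delta$ and the risk set never to be empty.

\begin{assumption}\label{A3}
$\pr(L<t<X)>0$ and $\pr(C\ge t\mid L=l)>0$ for $0<l<t<1$.
\end{assumption}

\begin{theorem}\label{thm4}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] $H_0$ implies $D=0$. Under Assumption \ref{A3}, $D=0$ implies $H_0$.
\item[(ii)] Reject $H_0$ when $\widehat D$ exceeds the $(1-\alpha)$-quantile of $\widehat D^*$ given the data. Under $H_0$ with $\pr(\delta=1)>0$, the rejection probability tends to $\alpha$. If $D>0$, it tends to one.
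\end{enumerate}
\end{theorem}

No quasi-independence between $L$ and $C$ is assumed. The densities $f_1$ of Theorem \ref{thm2}, observed without censoring, satisfy Assumption \ref{A3}. So five is the least degree of a rank measure that characterizes $H_0$ under this assumption. Table \ref{table1} collects the conclusions.

\begin{table}[h]
\centering\small
\begin{tabular}{llc}
\hline
Data & Nonnegative, degree four, zero under the null & Least degree\\
\hline
Complete & $\tau^2$, $\tau^*$, and others & 4\\
Left-truncated & Only multiples of $\tau^2$ & 5\\
Left-truncated, right-censored & Only multiples of $\kappa^2$ & 5\\
\hline
\end{tabular}
\caption{Rank measures under three sampling schemes. The last column is the least degree of a rank measure that characterizes the null hypothesis. The first row is known.}
\label{table1}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

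Restriction to comparable subjects preserves the null mean of a rank statistic but not its nonnegativity. In degree four, no other adjustment restores nonnegativity, except in the case of Kendall's tau squared. A consistent rank measure for truncated data needs a fifth observation.

Theorems \ref{thm1}--\ref{thm3} concern population values. They do not exclude a test that uses the sampling variability of four-subject counts, since that variability depends on larger patterns. The density $f_1$ in Theorem \ref{thm2} is shown to exist but is not given explicitly. We have not studied the finite-sample power of $\widehat D$, and we leave open the least degree under double truncation.

\section*{Appendix}
\subsection*{A. Proofs of the main results}

We allow $f$ to be any nonnegative integrable function and write $\theta(f)=\int\phi\,f^{\otimes k}$ with $\phi$ symmetric. This is homogeneous in $f$ and continuous in $L^1$. A \emph{step function} is nonnegative and constant on the cells of a finite grid with rational break points.

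Without censoring, a \emph{step null function} is $a\otimes b$ with step functions $a$ and $b$. Truncating and then approximating the factors shows that these are dense among the functions satisfying $H_0$. This remains true if we require them to vanish for $x$ near $1$.

With censoring, a step null function is the density of $(L,T,\delta)$ when $(L,C,X)$ has density $m(l,c)b(x)I(l<x)$, for step functions $m$ on $\Delta$ and $b$ on $(0,1)$. It equals $b(t)\int_t^1m(l,c)\,dc$ for $\delta=1$ and $m(l,t)\int_t^1b(x)\,dx$ for $\delta=0$. After normalization it satisfies $H_0$ and Assumptions \ref{A1} and \ref{A2}.

The two lemmas below hold in both settings. Without censoring, omit the $c_i$ and read $a$ for $m$.

\begin{lemma}\label{lem1}
Let $J(z_1,\dots,z_k)$ be symmetric and depend only on the censoring indicators and on the order of the observed times together with finitely many fixed times. Suppose that $\int Jf^{\otimes k}=0$ for every step null function. Choose $l_i<c_i$ and $x_i$, $1\le i\le k$, distinct from each other and from the fixed times. For each permutation $\pi$ with $l_i<x_{\pi(i)}$ for all $i$, form the observations generated by $(L,C,X)=(l_i,c_i,x_{\pi(i)})$. Then the sum of $J$ over these permutations is zero.
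\end{lemma}

\begin{proof}
Let $m$ put mass $\alpha_i$ on a small square around $(l_i,c_i)$, and let $b$ put mass $\beta_i$ on a small interval around $x_i$. Then $\int Jf^{\otimes k}$ is a polynomial in these masses and vanishes identically. The coefficient of $\prod_i\alpha_i\beta_i$ is $k!$ times the stated sum.
\end{proof}

Suppose that two observations $z,z'$ have exactly one time in common. Let $J_{z,z'}(z_3,z_4)$ be the difference between the values of $\phi(z,z',z_3,z_4)$ for the two ways of breaking the tie.

\begin{lemma}\label{lem2}
Let $\theta$ have degree four, vanish at all step null functions, and be nonnegative in an $L^1$ neighbourhood of one of them. Then, for every step null function $f$,
\[
\text{(i)}\ \int\phi(z,\cdot)f^{\otimes3}=0\ \text{ for all }z,\qquad
\text{(ii)}\ \int J_{z,z'}f^{\otimes2}=0\ \text{ for all tied pairs }z,z' .
\]
\end{lemma}

\begin{proof}
On a fixed grid, both conclusions are polynomial identities in the heights of $m$ and $b$. On a sufficiently refined grid, the strictly positive heights for which $f$ lies in the given neighbourhood form a nonempty open set. It therefore suffices to treat such $f$.

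This $f$ is bounded away from zero on compact subsets of $\Delta$. For bounded $u$ with compact support and small $|\epsilon|$, we thus have $\theta(f+\epsilon u)\ge0=\theta(f)$. The term of order $\epsilon$ gives (i) almost everywhere, and hence everywhere by continuity in $z$. The term of order $\epsilon^2$ shows that
\[
\langle u,u'\rangle=\iint K(z,z')u(z)u'(z'),\qquad K(z,z')=\int\phi(z,z',\cdot,\cdot)f^{\otimes2},
\]
is positive semidefinite.

Fix $z_0$, and let $z=(l,t,\delta)$ and $z'=(l',t',\delta)$ tend to $z_0$. The $f$-mass of observations having a time near a time of $z_0$ tends to zero. By the symmetry of $\phi$, there are constants $A$ and $B$ with
\[
K(z,z')=A+B\,\sign(l-l')\,\sign(t-t')+o(1).
\]
Let $p,p'$ be uniform densities on small squares near $z_0$ whose projections on both axes are disjoint. Then $\langle p-p',p-p'\rangle=\pm2B+o(1)$, and either sign can be obtained by placing the squares suitably. Hence $B=0$. It follows that $\langle p-p',p-p'\rangle\to0$ for any probability densities $p,p'$ concentrating at $z_0$.

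Now let $z_0$ and $z_0'$ be tied, and let $p''$ concentrate at $z_0'$. Let $p$ and $p'$ concentrate at $z_0$, with the tied time lying entirely before, respectively after, that of $p''$. Then $\langle p-p',p''\rangle\to\pm\int J_{z_0,z_0'}f^{\otimes2}$. Since $K$ is bounded, the Cauchy--Schwarz inequality shows that the limit is zero.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
By homogeneity and density, $\theta\ge0$ near some step null function $f_*$ that vanishes for $x$ near $1$. So Lemma \ref{lem2} applies.

A pattern of four subjects is a pair $(w,\pi)$. The word $w$ in the letters $\w L$ and $\w X$ lists the entries and failures in time order. The $i$th subject to enter is the $\pi(i)$th to fail. Write $\w L_i$ and $\w X_j$ for the $i$th entry and the $j$th failure. Call $\pi$ admissible if $\w L_i$ precedes $\w X_{\pi(i)}$ for all $i$. Let $\phi_w(\pi)$ be the value of the kernel, taken to be zero for inadmissible $\pi$. For $i\ne i'$ and $j\ne j'$, put
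\[
G_w(i,i';j,j')=\sum_{\pi:\,\pi(i)=j,\ \pi(i')=j'}\phi_w(\pi),
\]
a sum of two terms. Lemma \ref{lem1}, applied to the conclusions of Lemma \ref{lem2}, gives the following relations.
\begin{itemize}
\item[(C0)] $\sum_{\pi:\,\pi(i)=j}\phi_w(\pi)=0$ for all $w,i,j$.
\item[(C1)] $G_w(i,i';j,j')=G_w(i,i';j',j)$ if $\w L_i,\w L_{i'}$ are adjacent in $w$, or if $\w X_j,\w X_{j'}$ are.
\item[(C2)] If exchanging adjacent letters $\w L_i,\w X_j$ turns $w$ into another possible word $w'$, then $G_w(i,i';j',j)=G_{w'}(i,i';j',j)$ for all $i'\ne i$ and $j'\ne j$.
\end{itemize}
If two subjects are not comparable, their entry and failure times can be paired in only one way. This gives a useful special case.
\begin{itemize}
\item[(R)] If two subjects are not comparable, then $\phi$ is unchanged by exchanging two adjacent times, one from each of the other two subjects.
\end{itemize}

For $w=\w{LLXXLLXX}$, the admissible permutations are $1234$, $1243$, $2134$ and $2143$, and (C0) makes $\phi_w$ a multiple of $\sgn\,\pi$ on them. The kernel of $\tau^2$ equals $(\sgn\,\pi)/3$ there. It satisfies all the relations above, because Lemma \ref{lem2} applies to $\tau^2$. Subtracting a multiple $\lambda$ of it, we may suppose that $\phi_w=0$ for this word. We now treat the other thirteen words.

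\emph{Eight words in which some subject is comparable with no other.} By (R), adjacent times of any two of the other three subjects may be exchanged. Such exchanges lead to the pattern with word $\w{LXLXLXLX}$, on which $\phi=0$ by (C0). So $\phi_w=0$.

\emph{The words $\w{LLLXXLXX}$, $\w{LLXLXLXX}$ and $\w{LLXLLXXX}$.} In the first two, the last entrant is comparable with neither of the first two subjects to fail. By (R), the entry of the remaining subject may be moved past any time of those two subjects. Move it to just before the last entry. The word becomes $\w{LLXXLLXX}$ or $\w{LXLXLLXX}$, so $\phi_w=0$. The third word is the first with time reversed, and the same argument applies.

\emph{The word $w=\w{LLLXLXXX}$.} Fix $i\le3$, and put $H(j',j)=G_w(4,i;j',j)$ for distinct $j',j\in\{2,3,4\}$. Exchanging $\w L_4$ and $\w X_2$ gives $\w{LLLXXLXX}$, so $H(3,2)=H(4,2)=0$ by (C2). Applying (C1) and (C0) alternately,
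\[
H(2,3)=H(3,2)=0,\quad H(4,3)=-H(2,3)=0,\quad H(3,4)=H(4,3)=0,\quad H(2,4)=-H(3,4)=0 .
\]
Hence $\phi_w$ changes sign when the value $1$ is exchanged with either of the other two values among $\pi(1),\pi(2),\pi(3)$. For fixed $\pi(4)$, therefore, $\phi_w$ is a multiple of $\sgn\,\pi$. When $\pi(3)=1$, the third and fourth entrants are not comparable. Exchanging $\w L_1$ and $\w L_2$ then preserves $\phi_w$ by (R) and reverses $\sgn\,\pi$. So $\phi_w=0$.

\emph{The word $w=\w{LLLLXXXX}$.} Fix $j\ne j'$. Let $M(i,i')=G_w(i,i';j,j')$, with zero diagonal. Its row and column sums vanish by (C0). By (C1), $M-M^{\rm T}$ vanishes at $(1,2)$, $(2,3)$ and $(3,4)$. Its second, third and first row sums then show that it vanishes at $(2,4)$, $(3,1)$ and $(1,4)$. Thus $G_w$ is symmetric in $(i,i')$, and hence also in $(j,j')$.

A symmetric $4\times4$ matrix with zero diagonal, zero row sums and one zero row is zero. Exchanging $\w L_4$ and $\w X_1$ gives $G_w(4,i';j,1)=0$ by (C2). So $M=0$ when $j'=1$. The same remark, applied to the matrix indexed by $(j,j')$ with $(i,i')$ fixed, now gives $G_w\equiv0$. Thus $\phi_w$ changes sign under every transposition and is a multiple of $\sgn\,\pi$.

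We have shown that $\theta=\lambda\tau^2+\mu\sigma$ for densities, where
\[
\sigma=E\{\sgn(\pi)\,I(\max\nolimits_{i\le4}L_i<\min\nolimits_{i\le4}X_i)\}.
\]
Both $\tau$ and $\sigma$ vanish under $H_0$, and both are additive over functions supported in disjoint time windows.

Take intervals $A_1<\dots<A_4<B_1<\dots<B_4$, and let $f_\pi$ put unit mass uniformly on each $A_i\times B_{\pi(i)}$. Terms with two subjects in one cell cancel on exchanging their failure times. Hence $\sigma(f_\pi)=24\,\sgn\,\pi$, and $\tau(f_\pi)=12-4\,{\rm inv}(\pi)$, where ${\rm inv}$ counts inversions. So $(\tau,\sigma)=(0,-24)$ for $f_{2341}$, while $(\tau,\sigma)=(0,48)$ for $f_{1234}$ followed in time by $f_{4321}$. Add a small multiple of either function to $f_*$, in a window after the support of $f_*$. Nonnegativity gives $\mu=0$. Adding a small multiple of $f_{1234}$ then gives $\lambda\ge0$.
\end{proof}

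\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
Let $f\oplus g$ be obtained by moving $f$ to the time window $(0,1/2)$ and $g$ to $(1/2,1)$, keeping their masses. In longer sums, the bracketing affects only the time scale. If $g_j=a_j\otimes b_j$ are step null functions on consecutive windows, then in $L^1$, as $\epsilon\to0$,
\begin{equation}\label{eq:glue}
\Big(\sum_jt_j\epsilon^{-j}a_j\Big)\otimes\Big(\sum_j\epsilon^jb_j\Big)\longrightarrow\sum_jt_jg_j .
\end{equation}
The left side is a step null function and is linear in $t=(t_j)$, $t_j\ge0$.

\emph{Step 1: coordinates.} For a pattern $p$ of $k$ subjects, let $[p]_f$ be the $f^{\otimes k}$-measure of the event that $p$ occurs, divided by $k!$. Extend this linearly to formal combinations of patterns. These functionals are linearly independent on step functions: put variable masses on $k$ small squares in pattern $p$ and extract the multilinear coefficient. Write $pp'$ for $p$ followed in time by $p'$. A pattern is \emph{connected} if it is not of this form, and every pattern factors uniquely into connected components.

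Let $u_w$ be the sum of the patterns with word $w$. There are nine connected words with at most four subjects. Denote the corresponding sums by $o$ for one subject, by $q$ for two, and by $r_1,r_2$ for three. Let $\mathcal C_k$ be the space of combinations of connected patterns of size $k$ whose coefficients sum to zero within each word. The space $\mathcal C_2$ has one basis element $s$. Define $V=(\xi,\eta)$ and $\xi=(\gamma,\beta,\omega)$ as follows:
\begin{itemize}
\item $\gamma=(\gamma_2,\gamma_3,\gamma_4)$, where $\gamma_k$ lists $[v]$ for $v$ in a basis of $\mathcal C_k$;
\item $\beta$ lists $[sq]$, and $[vo]$ for $v$ in the bases of $\mathcal C_2$ and $\mathcal C_3$;
\item $\omega=[soo]$;
\item $\eta$ lists the nine $[u_w]$, followed by $[qo]$, $[r_1o]$, $[r_2o]$ and $[qoo]$.
\end{itemize}
Under $H_0$, patterns with the same word are equally likely, so $\xi=0$.

The vector $V$ determines $[p]$ for every pattern of size at most four. Indeed, $[p][p']$ is the sum of the functionals of all shuffles of the components of $p$ and $p'$, plus terms with fewer components. Up to such terms, for combinations $v,v'$ of connected patterns,
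\begin{gather*}
[v][v']=[vv']+[v'v],\qquad [o]^k=k!\,[o^k],\\
[o][vo]=2[voo]+[ovo],\qquad [o][ov]=[ovo]+2[oov].
\end{gather*}
The claim follows by induction on the size and then on the number of components.

Splitting the subjects between the two windows gives
\begin{equation}\label{eq:add}
\begin{split}
[v]_{f\oplus g}&=[v]_f+[v]_g,\qquad [vv']_{f\oplus g}=[vv']_f+[vv']_g+[v]_f[v']_g,\\
[voo]_{f\oplus g}&=[voo]_f+[voo]_g+[vo]_f[o]_g+[v]_f[oo]_g,
\end{split}
\end{equation}
where $[oo]=[o]^2/2-[q]$. Therefore
\begin{equation}\label{eq:affine}
V(f\oplus g)=V(g)+N_gV(f),
\end{equation}
where $N_g$ is triangular with unit diagonal and acts separately on $\xi$ and $\eta$. For fixed $f$, the map $V(g)\mapsto V(f\oplus g)$ also has a triangular Jacobian with unit diagonal.

\emph{Step 2: $\gamma$ takes every value on step functions.} The range of $\gamma_k$ is a convex cone. If it is not the whole space, some nonzero $v\in\mathcal C_k$ has $[v]\ge0$ on all step functions, and so everywhere. By Theorem \ref{thm1}, $[v]_f=\lambda\tau(f)^2$ for all densities $f$. Apply this to $\epsilon f\oplus\epsilon f\oplus(1-2\epsilon)n$, where $n$ is a step null density. We obtain $2\epsilon^k[v]_f=4\epsilon^4[v]_f$ for all $\epsilon<1/2$. Thus $[v]\equiv0$, a contradiction.

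The range $\Gamma$ of $\gamma$ is closed under addition. The direct sum of $N$ copies of $N^{-1/k}f$ has $j$th component $N^{1-j/k}\gamma_j(f)$. With $k=2$ and $N\to\infty$, we see that the closure of $\Gamma$ contains every $(e_2,0,0)$. With $k=3$, after cancelling the first component, it contains every $(0,e_3,0)$. With $k=4$ it likewise contains every $(0,0,e_4)$. So $\Gamma$ is dense.

Choose $f_j$ whose vectors $\gamma(f_j)$ span the space. The map $t\mapsto\sum_j\gamma(t_jf_j)$ has surjective derivative at $\mathbf1=(1,\dots,1)$, so $\Gamma$ contains a nonempty open set $U$. For any $e$, the set $e-U$ meets $\Gamma$. Hence $e\in\Gamma$.

\emph{Step 3: $\xi$ takes every value on step functions.} A \emph{spacer} is a direct sum of uniform functions on rectangles contained in $\Delta$. It has $\xi=0$. If the rectangles have masses $m_i$, then $[o]=\sum m_i$ and $[q]=\sum m_i^2/2$. So for two spacers $n,n'$, the differences $[o]_n-[o]_{n'}$ and $[q]_n-[q]_{n'}$ can be any pair of real numbers.

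Given $g$, choose $\bar g$ with $\gamma(\bar g)=-\gamma(g)$, and form
\begin{equation}\label{eq:sandwich}
g\oplus n\oplus\bar g\oplus\bar g\oplus n'\oplus g .
\end{equation}
This has $\gamma=0$. By \eqref{eq:add}, up to constants not depending on the spacers, its coordinates in $\beta$ are
\[
[vo]=[v]_g([o]_n-[o]_{n'}),\qquad [sq]=[s]_g([q]_n-[q]_{n'}).
\]
On the set $\{\gamma=0\}$, the vector $\beta$ is additive. Let $(\gamma_2,\gamma_3)(g)$ run through the unit vectors, and take the direct sum of the resulting functions \eqref{eq:sandwich}. This shows that $\beta$ takes every value on $\{\gamma=0\}$.

Next choose $g$ and $\bar g$ with $\gamma=0$, $\beta(\bar g)=-\beta(g)$ and $[so]_g=1$. Then \eqref{eq:sandwich} has $\gamma=0$ and $\beta=0$, while $\omega$ is a constant plus $[o]_n-[o]_{n'}$. So $\omega$ takes every value on $\{\gamma=0,\beta=0\}$. By \eqref{eq:add}, we can now prescribe $\gamma$, then $\beta$, then $\omega$, each time adding a summand on the left.

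\emph{Step 4: a null family on which $\eta$ has full rank.} By Lemma \ref{lem1} and homogeneity, the nine $[u_w]$ are linearly independent on step null functions. Choose step null functions $g_1,\dots,g_9$ at which their vectors of values are linearly independent. Put $g_{10}=g_1$. With a step null density $n$, consider
\[
m_0n\oplus t_1g_1\oplus m_1n\oplus\dots\oplus t_{10}g_{10}\oplus m_{10}n
\]
at $t=\mathbf1$ and $m=0$. The derivatives of $\eta$ in the $t_j$ span the first nine coordinates. By \eqref{eq:add}, the vector $\partial\eta/\partial m_j-\partial\eta/\partial m_{j-1}$ is zero in those coordinates. In the last four it equals
\[
\big([q]_{g_j},\ [r_1]_{g_j},\ [r_2]_{g_j},\ [qo]_{g_j}+M_j[q]_{g_j}\big),
\]
where $M_j$ is the total mass of $g_{j+1},\dots,g_{10}$. The first three entries span $\mathbb R^3$ as $j$ varies. The vectors for $j=1$ and $j=10$ differ only in the last entry, by $M_1[q]_{g_1}>0$. So the derivative of $\eta$ is surjective.

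Surjectivity persists at nearby positive parameters, and under the approximation \eqref{eq:glue}. After rescaling the parameters, we obtain a linear family $g^t$ of step null functions such that $t\mapsto\eta(g^t)$ has surjective derivative at $\mathbf1$.

\emph{Step 5: regular functions.} Call $f$ \emph{regular} if $f=\sum_jf_j$, a finite sum of nonnegative integrable functions, and $t\mapsto V(\sum_jt_jf_j)$ has surjective derivative at $\mathbf1$. By Step 1, positive multiples of $f$, $f\oplus g$ and $g\oplus f$ are then regular. The set $\mathcal O$ of values of $V$ at regular functions is open.

Each point of $\mathcal O$ is attained by a regular, strictly positive polynomial. To see this, approximate each $f_j$ in $L^1$ by a polynomial that is positive on the closure of $\Delta$. The coefficients of the polynomial map $t\mapsto V(\sum_jt_jf_j)$ change only slightly. The implicit function theorem then gives $t$ near $\mathbf1$ with the original value and a surjective derivative.

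A regular function does not satisfy $H_0$. Indeed, $\sigma$ from the previous proof is a nonzero linear combination of the coordinates $\gamma_4$. Its derivative at a null function vanishes in every direction, since exchanging the failure times of two of the other three subjects reverses the sign.

It now suffices to show that the quasi-independent densities $f_0$ with $V(f_0)\in\mathcal O$ are dense in the null hypothesis. They form a relatively open set. For each of them, the polynomial just constructed is a density, because $[o]$ is a coordinate, and it has the same pattern probabilities by Step 1.

\emph{Step 6: density.} Step functions form countably many finite-dimensional cones, and $\xi$ is polynomial on each. By Step 3 and Sard's theorem, $\xi$ has surjective derivative at some interior point $f'$ of one of them. Now $\xi(g^t\oplus f)=\xi(f)$ for every $f$. So \eqref{eq:affine} and Step 4 show that $g^{\mathbf1}\oplus f'$ is regular. By \eqref{eq:affine} and Step 3, adding a suitable summand on the left gives a regular $f''$ with $\xi(f'')=0$.

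The regular function $f^\circ=\epsilon f''\oplus g^{\mathbf1}$ also has $\xi=0$, and $\eta(f^\circ)\to\eta(g^{\mathbf1})$ as $\epsilon\to0$. Fix a small $\epsilon$. By Step 4, $V(f^\circ)=V(g^\circ)$ for some step null function $g^\circ=g^t$.

Finally, approximate any quasi-independent density by a step null function $g$ that vanishes for $x$ near $1$. Add a small multiple $\epsilon'g^\circ$, placed in a later window. The sum has coordinates
\[
V(g\oplus\epsilon'g^\circ)=V(g\oplus\epsilon'f^\circ)\in\mathcal O .
\]
By \eqref{eq:glue}, it is a limit of null functions, whose coordinates eventually lie in $\mathcal O$. Dividing by the total mass keeps them in $\mathcal O$, and this completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Apply Theorem \ref{thm1} to laws without censoring. We may then subtract the kernel of $\lambda\kappa^2$, with $\lambda\ge0$, and suppose that $\phi=0$ on patterns with four failures. The conclusions of Lemma \ref{lem2} hold for both kernels, and hence for their difference. We must show that $\phi=0$ on all patterns.

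We first claim that if $J=J_{z,z'}$ vanishes whenever $z_3$ and $z_4$ are both failures, then it vanishes identically. We use Lemma \ref{lem1} with $k=2$. If both observations are censored, take both latent failure times beyond them; this gives $2J=0$. Suppose next that $z_3=(l_3,t_3,1)$ and $z_4=(l_4,t_4,0)$. Take $c_4=t_4$, and take latent failure times $t_3$ and $x>\max(t_3,t_4)$. For any $c_3>t_3$, one assignment produces $(z_3,z_4)$. The other assignment contributes nothing:
\begin{itemize}
\item if $t_3<l_4$, it is inadmissible;
\item if $l_4<t_3<t_4$, choose $c_3>x$, and it produces two failures;
\item if $t_4<t_3$, choose $c_3<x$, and it produces two censored observations.
\end{itemize}
This proves the claim.

The claim applies when $z$ and $z'$ are both failures. So $\phi$ is unchanged by exchanging adjacent times of two subjects who fail. Now fix a censored observation $z$. Its two times cut $(0,1)$ into three zones. The value of $\phi$ at $z$ and three failures depends only on the zones in which the entry and failure times of each subject lie.

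For a function $f$ without censoring, $\int\phi(z,\cdot)f^{\otimes3}$ is therefore a cubic form in the six masses $p_{ij}$, $i\le j$, of entering in zone $i$ and failing in zone $j$. By Lemma \ref{lem2}(i), it vanishes at $f=a\otimes b$ for step functions $a,b$ supported away from $1$. If $A_i$ and $B_i$ are their masses in zone $i$, then
\[
p_{ij}=A_iB_j\quad(i<j),\qquad p_{ii}=\rho_iA_iB_i,
\]
where the $\rho_i\in(0,1)$ can be chosen freely. These vectors fill an open subset of $\mathbb R^6$. So the form is zero, and $\phi=0$ on patterns with exactly three failures.

The claim now also applies when one of $z,z'$ is censored and the other is a failure. Hence a time of a failing subject may be exchanged with an adjacent time of any other subject. In any pattern, we can thus move the failing subjects to disjoint windows that precede all censored subjects, without changing $\phi$. Apply Lemma \ref{lem1} with $k=4$ and $J=\phi$. Give the failing subjects late censoring times, and give the censored subjects latent failure times beyond all observed times. Every admissible assignment then produces the same observations, so $\phi=0$.
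\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
(i) For $l<t$, put $G(t\mid l)=\pr(C\ge t\mid L=l)$ and $S(l,t)=\int_t^1f(l,x)\,dx$. Let $w=Gf$ and $y=GS$, both taken to be zero for $l\ge t$. Let $W(t)$ and $Y(t)$ be their integrals over $l$. Then
\[
\Psi(l,t)=\int_0^t\!\!\int_0^l\rho(u,s)\,du\,ds,\qquad \rho=wY-yW,\qquad D=\iint\Psi^2w .
\]
Under $H_0$, the ratio $f/S$ does not depend on $l$ where $S>0$. So $\rho=0$ and $D=0$.

Conversely, let $D=0$. We argue as in \citet{Hoeffding1948}. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Apply this first to $t\mapsto\Psi(l,t)$, and then to $l\mapsto\int_0^l\rho(u,t)\,du$. By Fubini's theorem, $\rho=0$ almost everywhere on $\{\Psi=0\}$, and hence on $\{w>0\}$. On $\{w=0\}$ we have $\rho\le0$. Since $\iint\rho=0$, it follows that $\rho=0$ almost everywhere.

Under Assumption \ref{A3}, we obtain $f(l,t)=r(t)S(l,t)$ with $r=W/Y$. Integrating over $l<t$ shows that $r(t)\,\pr(L<t<X)$ is the density of $X$. The probability is continuous and positive, so $r$ has a primitive $R$ on $(0,1)$. Solving $\partial_tS=-rS$ gives
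\[
f(l,x)=\{S(l,l)e^{R(l)}\}\{r(x)e^{-R(x)}\},
\]
which is $H_0$.

(ii) Let $P$ be the law of $Z=(L,T,\delta)$ and $P_n$ the empirical law. Work in the Hilbert space $L^2(w\,dl\,dt)$, and let $\zeta_1=E(\psi_{12}+\psi_{21}\mid Z_1)$. The statistic $\widehat D$ is the integral of the bounded kernel $\delta_5\psi_{12}(L_5,T_5)\psi_{34}(L_5,T_5)$ against $P_n^{\otimes5}$. Expand $P_n=P+(P_n-P)$. A term with $j$ factors $P_n-P$ is $O_p(n^{-j/2})$ \citep[Section 6.3.2]{Serfling1980}.

Under $H_0$ we have $\Psi\equiv0$. A term then vanishes unless it has a factor $P_n-P$ in one of the first two arguments and another in the third or fourth. Hence, by the central limit theorem in Hilbert space,
\[
n\widehat D=\Big\|n^{-1/2}\sum_i\zeta_i\Big\|^2+o_p(1)\ \stackrel{d}{\longrightarrow}\ \|\mathbb G\|^2,
\]
where $\mathbb G$ is centred Gaussian with the covariance of $\zeta_1$.

This limit is not degenerate. Put $Y(l,s)=\int_0^ly(u,s)\,du$, and let $M_1$ be the counting-process martingale for the failure of the first subject. Direct calculation gives
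\begin{align*}
\zeta_1(l,t)&=\int_0^t\{I(L_1\le l)Y(s)-Y(l,s)\}\,dM_1(s),\\
E\zeta_1(l,t)^2&=\int_0^tY(l,s)\{Y(s)-Y(l,s)\}W(s)\,ds .
\end{align*}
Given an observed failure at $s$, the entry time has the continuous distribution function $Y(\cdot,s)/Y(s)$. So the last integrand is positive for $w$-almost every $(l,s)$, and by Fubini's theorem the integral is positive for $w$-almost every $(l,t)$. The distribution function of $\|\mathbb G\|^2$ is therefore continuous and strictly increasing on $[0,\infty)$.

Next, $n\widehat D^*=n^{-1}\sum_{i,j}e_ie_j\widehat K_{ij}$, where $\widehat K_{ij}=n^{-1}\sum_k\delta_k\widehat\zeta_i(L_k,T_k)\widehat\zeta_j(L_k,T_k)$. Given $Z_i$ and $Z_j$, this is an average of bounded terms over triples of indices. Thus
\[
E(\widehat K_{ij}-\langle\zeta_i,\zeta_j\rangle)^2=O(n^{-1})
\]
uniformly in $i$ and $j$. It follows that $n\widehat D^*-\|n^{-1/2}\sum_ie_i\zeta_i\|^2\to0$ in mean square. Given the data, $n^{-1/2}\sum_ie_i\zeta_i$ is Gaussian, and its covariance converges almost surely in trace norm to that of $\mathbb G$. So the conditional quantile of $n\widehat D^*$ converges in probability to that of $\|\mathbb G\|^2$, and the level tends to $\alpha$.

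Finally, $|\widehat\zeta_i|\le2$, so the conditional mean of $n\widehat D^*$ is at most $4$ under any law. Its conditional quantile is therefore at most $4/\alpha$. Since $\widehat D\to D$ in probability, the power tends to one when $D>0$.
\end{proof}

\end{document}
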